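# Fair Prices That Do Not Add Up: Limits of a Game-Theoretic Principle for Pricing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset can be sold in pieces and to many customers, so a rule for pricing data should survive repeated use. Casaburi, Piccioli and Vivo price a single sale of past outcomes between two of $N$ bettors competing for a pot of $N$ units. We apply their rule, trade by trade, to a seller who cuts a string of $L$ outcomes into instalments of her choice. Players are volatility-neutral, the public data are balanced, and each trade must be mutually beneficial when treated as the last. Let the seller obtain a fixed positive share of each price interval. For fixed $N\ge5$, her largest revenue over all strings is bounded with one buyer, of order $\log L$ with two, and of order $L$ with three or more. Even the lowest fair prices allow order $\log L$ with two buyers. Large markets need no special string. With probability tending to one as $N\to\infty$, a sufficiently long record of fair coin tosses can be sold for at least $N^{3/2-o(1)}$ if everyone may buy. A sole buyer would pay at most about $1/N$.

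**Keywords:** Information pricing | Money pump | Externalities

## I. Introduction

Selling data does not use it up. The owner can sell a few records today, sell the same records to a competitor tomorrow, and then return to the first customer with a few more. A valuation principle is therefore tested by the sum of the prices it approves, as well as by each price.

Casaburi, Piccioli and Vivo [1] derive such a principle from a betting game. A price is fair if it covers the seller's loss in the game and does not exceed the buyer's gain. They analyse one sale to one buyer, and suggest networks of traders and strategic selection of data as extensions. Their equilibrium concept already covers any number of information levels, so their price formulas apply to these extensions unchanged.

In this paper we determine how far the principle can be extended in this way. With one buyer, the total is bounded by her overall gain. With two buyers, every choice of fair prices allows totals that exceed the pot by an arbitrary factor. A third buyer raises the largest growth rate from logarithmic to linear in the length of the data. For $N\ge5$ and balanced public data, we prove matching upper and lower bounds for both rates.

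These rates are attained on particular strings. We also show that in a large market the effect occurs for typical tosses of a fair coin, which contain no information about the next outcome.

## II. The Model

We use the game of [1]. Each of $N$ players stakes one unit on Heads or Tails. The winners split the pot equally, and stakes are returned if nobody wins. The seller P1 owns a string $\vec s$ of $L$ past outcomes, whose first $R$ entries are public.

Let $W_n$ be the number of Heads minus the number of Tails among the first $n$ entries. A player who holds this prefix assigns Heads the probability $(1+\mu_n)/2$, where
$$\mu_n=\frac{W_n}{n+2},\qquad |\mu_{n+1}-\mu_n|\le\frac2{n+3}.\tag{1}$$
We call $\mu_n$ her *belief*. We replace the single-sale assumption (A6) of [1] with the following setting.

- **(B1)** Players maximise expected winnings. The public string is fixed and balanced, $W_R=0$, as in the numerical examples of [1].
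- **(B2)** Before any bet is placed, P1 carries out a finite *schedule* of trades, which she chooses knowing $\vec s$. Each trade lengthens the prefix held by one buyer.
- **(B3)** Any allocation of prefixes is evaluated at the subjective equilibrium of [1, Appendices C and D], with players ranked by prefix length.

### A. Utility functions and Nash equilibrium

A player with strategy $y\in[-1,1]$ bets Heads with probability $(1+y)/2$. The player of rank $i\ge2$ knows the strategies of those below her and believes that those above her share her belief. She plays the symmetric equilibrium of the resulting $i$-player game. The seller plays a best response $a\in\{-1,1\}$, choosing Tails when indifferent.

As in [1], the utilities $\mathcal U_i$ that enter prices are computed with the seller's belief $\mu_L$.

### B. Fair price of a schedule

For each trade, Eqs. (4) and (5) of [1] give
$$\Psi_{\min}=\mathcal U_1^{\rm pre}-\mathcal U_1^{\rm post},\qquad \Psi_{\max}=\mathcal U_{\rm buyer}^{\rm post}-\mathcal U_{\rm buyer}^{\rm pre}.\tag{2}$$
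The trade is *feasible* if $\Psi_{\max}>0$ and $\Psi_{\min}\le\Psi_{\max}$. Its fair prices are
$$(1-\theta)\max(\Psi_{\min},0)+\theta\,\Psi_{\max},\qquad 0\le\theta\le1.$$

Let $V_k^\theta(\vec s)$ be the largest total price of a schedule of feasible trades with at most $k$ buyers. Let $V_k^\theta(L)$ be its maximum over strings of length at most $L$ that extend the public string. We ask:

**Q1. How fast can the total of fair prices grow with the length of the data?**

**Q2. Can it exceed the pot when the data are independent fair tosses?**

## III. Results

### A. Markets of fixed size

**Theorem 1.** *Assume (B1)–(B3), and fix $N\ge5$ and $\theta$. As $L\to\infty$, the revenue $V_k^\theta(L)$ behaves as follows.*

| Buyers | $\theta=0$ | $0<\theta\le1$ |
|---|---|---|
| $k=1$ | at most $N$ | at most $N$ |
| $k=2$ | $\Theta(\log L)$ | $\Theta(\log L)$ |
| $3\le k\le N-1$ | $\Theta(\log L)$ | $\Theta(L)$ |

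*The logarithmic rate is attained by strings with $\mu_L=0$. The linear rate is attained, with probability tending to one, by tosses of a suitable coin whose bias changes three times.*

**No choice of fair prices avoids divergence.** The column $\theta=0$ uses the lowest fair price in every trade. Hence a rule that keeps total payments bounded must refuse or underprice some feasible trade, even if it may consult the trading history. The example is the periodic string $\mathsf{HH\,TTT\,HHH\,TTT}\cdots$, stopped where the seller agrees exactly with the public.

**The role of the third buyer.** When the seller is nearly indifferent, a few tosses sold to a rival can reverse her bet. A buyer who leans to Heads gains a fixed amount when she moves to Tails. A buyer who leans to Tails gains when she moves back.

To charge both repeatedly, she needs both to influence her bet. While the best-informed buyer mixes, however, that buyer cancels the influence of everyone below her. The linear construction therefore uses a third buyer, who holds the top rank with a pure strategy. The upper bound shows that no two-buyer schedule can imitate this.

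### B. A fair coin in a large market

**Theorem 2.** *Assume (B1)–(B3) and fix $\theta>0$. Extend the public string by an infinite sequence of independent fair tosses, and let $\vec s_L$ be the prefix of length $L$. For each $N\ge5$, almost surely*
$$\limsup_{L\to\infty}V_1^\theta(\vec s_L)\le\frac1{N-1}.$$
*With probability tending to one as $N\to\infty$,*
$$\liminf_{L\to\infty}V_{N-1}^\theta(\vec s_L)\ge\frac{N^{3/2}}{(\ln N)^{13}}.$$
*The payments of one of the buyers already reach this amount.*

**Market size does not restore consistency.** Ref. [1] finds that competition between seller and buyer weakens as $N$ grows. Each reversal of the seller's bet is indeed worth only about $2/N$ to the paying buyer here. But the fluctuations of a fair coin supply about $N^{5/2}$ such reversals, up to logarithms.

## IV. Discussion

The bounds (2) ignore what a trade costs third parties. With one buyer, those parties never trade and the prices telescope. With several buyers, each can be charged again for recovering what the others' purchases took from her. Our results measure this effect in the game of [1]. They relate to earlier work as follows.

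- **Pricing in games of chance.** Gamberi, Annibale and Vivo [2] introduced the setting of a data seller who also bets. Ref. [1] added the equilibrium concept and the version of the price bounds used here. Both treat one sale to one buyer.
- **Gradual sale of information.** Hörner and Skrzypacz [3] show that instalments ease a hold-up problem. Their seller still collects only part of the value of her information.
- **Money pumps.** The closest result we know is due to Milchtaich [4]. He notes that piecemeal sale to one buyer gains nothing, which is the reason for our row $k=1$. In Section 11.2 he obtains unbounded revenue from a myopic buyer by alternating paid signals with unsolicited ones that harm her. In our schedules every transfer strictly benefits its recipient at that moment, and the seller can only reveal the next entries of a given string.
- **Contracting with externalities.** That two parties can profit at the expense of absent ones is a standard theme; see Segal [5], and Gomes and Jehiel [6] for dynamic processes. We borrow this idea. The growth rates, the separation between two and three buyers, and the fair-coin construction are, to our knowledge, new.

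The theorems test a pricing rule and do not predict behaviour. A buyer who foresaw the whole schedule would refuse it, so an extension to several buyers has to account for later trades or for third parties.

We do not know whether the exponent $3/2$ is optimal. We also leave open volatility aversion, and whether a fair coin allows unbounded revenue at fixed $N$.

## V. Methods

### A. The pricing game

Let $e_j(y)$ be the elementary symmetric polynomials in the strategies $y$ of a player's $N-1$ opponents. Put $\nu=2^{1-N}$ and, for $0\le j\le N-1$,
$$\gamma_j=N\int_0^{1/2}t^j(1-t)^{N-1-j}\,dt-2^{-N}.$$
Define $E=\sum_{j\text{ even}}\gamma_je_j$ and $F=\sum_{j\text{ odd}}\gamma_je_j$.

We have $\gamma_0=1-\nu$ and $\gamma_{N-1}=0$. Integrating the derivative of $t^j(1-t)^{N-j}$ gives
$$\gamma_j+\nu=\frac{j}{N-j}\,\gamma_{j-1}\qquad(1\le j\le N-1).\tag{3}$$
Write $\alpha=\gamma_0$, $b=\gamma_1$ and $\eta=2/(N-2)$. By (3), every $\gamma_j$ is nonnegative, $b>0$, and $\gamma_j+\nu\le\alpha/\binom{N-1}{j}$ for $j\ge1$.

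**Lemma 3.** *Under belief $\mu$, the utility of strategy $x$ is*
$$\mathcal U=x(\mu E-F)+\sum_{j\ge2\text{ even}}(\gamma_j+\nu)e_j-\mu\sum_{j\text{ odd}}(\gamma_j+\nu)e_j.\tag{4}$$
*On $[-1,1]^{N-1}$ we have $E>0$. The indifference belief $\kappa=F/E$ has strictly positive partial derivatives there, and $|\kappa|\le1-2/N$.*

*Proof.* Let $X$ count the opponents who bet Heads. If Heads occurs, betting Heads earns more than betting Tails by
$$f(y)=\mathbb E\Big[\frac N{1+X}-\mathbf 1_{X=0}\Big]=2N\int_0^{1/2}\prod_l(1-t-ty_l)\,dt-\nu\prod_l(1-y_l)=2(E-F).$$
The payoff given Heads therefore has the form $x(E-F)+\sum_j\beta_je_j$. The $N$ payoffs sum to zero, so $\beta_0=0$ and $j(-1)^{j-1}\gamma_{j-1}+(N-j)\beta_j=0$. By (3), $\beta_j=(-1)^j(\gamma_j+\nu)$. Reversing all signs gives the payoff given Tails, and averaging gives (4).

The quantity inside the expectation takes the strictly decreasing values $N-1,N/2,\dots,1$. Thus $1\le f\le N-1$ and $\partial_lf<0$. The remaining claims follow from
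$$4E=f(y)+f(-y),\qquad \kappa=\frac{f(-y)-f(y)}{f(-y)+f(y)}.\qquad\square$$

We omit arguments that equal zero. When only two opponents play nonzero strategies $y,z$, Eq. (4) becomes
$$w(x;y,z)=x\big[\mu(\alpha+\gamma_2yz)-b(y+z)\big]-\frac{\mu\alpha(y+z)}{N-1}+\eta b\,yz.\tag{5}$$

### B. Nash equilibrium with several buyers

By Lemma 3, the player of rank $i\ge2$ and belief $\mu^{(i)}$ plays the unique solution of
$$\kappa(\underbrace{y_i,\dots,y_i}_{i-1},y_{i+1},\dots,y_N)=\mu^{(i)}.\tag{6}$$
If $\mu^{(i)}$ lies above or below the range of the left side, she plays $1$ or $-1$, respectively. Players with only public data play $0$. The seller plays $a=1$ exactly when $\kappa(y_2,\dots,y_N)<\mu_L$.

If $\mu^{(i)}=\mu^{(i+1)}$, then $y_{i+1}$ satisfies the condition for rank $i$, so $y_i=y_{i+1}$. The order among buyers with equal prefixes is therefore immaterial.

Define the *weight* of a trade from length $n$ to length $n'$ as $\ell=\sum_{j=n}^{n'-1}1/(j+3)$. One buyer's trades have total weight at most $\ln L$.

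**Lemma 4.** *A trade of weight $\ell$ changes each buyer's strategy by $O(\ell)$, with a constant depending only on $N$.*

*Proof.* Deliver the tosses one at a time. List the recipient first among buyers of her old length and last among buyers of her new length. The ranking is then unchanged, and one belief moves as in (1). By Lemma 3 and compactness, each $y_i$ is Lipschitz in $\mu^{(i)}$ and in the strategies below it. Induction up the ranks completes the proof. $\square$

### C. Summary of the proofs

1. **One buyer.** The values $\Psi_{\max}$ telescope to a difference of two utilities, which is at most $N$. By (5) it is also at most $b+O(|\mu_L|)$, and $b\le1/(N-1)$. Since $\mu_L\to0$ for a fair coin, this proves the first claim of Theorem 2.
2. **Lowest prices.** The seller's utility is a maximum of two Lipschitz functions of the buyers' strategies. Lemma 4 gives $|\Psi_{\min}|=O(\ell)$, so $V_k^0(L)=O(\log L)$.
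3. **Arbitrary fair prices.** There are at most $kL$ trades, each priced at most $N$. Hence $V_k^\theta(L)=O(L)$.
4. **The remaining bounds.** Appendix A treats two buyers, Appendix B three buyers, and Appendix C the fair coin.

## Appendix A: Two buyers

Constants in this appendix depend only on $N$, and we write $\mu=\mu_L$. Let $u$ be the strategy of the *upper* buyer, who has the longer prefix, and $v$ that of the *lower* buyer.

### 1. Upper bound

Put $G(x,z)=\partial_yw(x;y,z)$. By (5),
$$G(v,u)-G(u,v)=b(1+\eta)(u-v).$$

Call a trade *low* if its buyer has the strictly shorter prefix both before and after it. Suppose the two lengths coincide at some toss during a run of trades. Lemma 4 then bounds $|u-v|$, throughout the run, by a constant times the weight of the run. Consequently a trade of weight $\ell$ has
$$\Psi_{\max}=\begin{cases}G(v,u)\,\Delta a+O(\ell)&\text{if it is low},\\ G(u,v)\,\Delta a+O(\ell)&\text{otherwise},\end{cases}\tag{A1}$$
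where $u,v$ are taken after the trade.

Summation by parts gives $\sum G(u,v)\Delta a=O(\log L)$ over all trades. It remains to bound $\sum(u-v)\Delta a$ from above over *low switches*, meaning low trades with $\Delta a\ne0$. Group these into disjoint consecutive pairs, with at most one left over. The next lemma then gives $V_2^\theta(L)=O(\log L)$.

**Lemma A.1.** *Take two consecutive low switches in a feasible schedule. Let $\ell^*$ be the weight of the run from the first to the second, inclusive. Their two terms $(u-v)\Delta a$ sum to at most $O(\ell^*)$.*

*Proof.* Both $u$ and $v$ vary by $O(\ell^*)$ during the run. The claim is immediate if the switches have opposite directions, or if the lengths coincide during the run.

So assume that the ranking is fixed and that both switches have $\Delta a=2$. The case $\Delta a=-2$ is the mirror image, with strict and weak comparisons to $\mu$ exchanged. It suffices to show that $u-v\le O(\ell^*)$ at some point of the run.

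A low trade does not change the upper belief $\mu^{(2)}$. Suppose $\mu^{(2)}<\mu$ at either switch. Just before that switch, $\kappa(u,v)\ge\mu>\mu^{(2)}$. Thus $u=-1$ by (6), and we are done.

Otherwise, just after the first switch, $\kappa(u,v)<\mu\le\mu^{(2)}$. Hence $u=1$ and $\kappa(1,v)<\mu$. Just before the second switch, $\kappa(1,v)\ge\kappa(u,v)\ge\mu$. Some trade in between therefore takes $(u',v')$ to $(u'',v'')$ with
$$\kappa(1,v')<\mu\le\kappa(1,v'').$$

This trade changes $v$, so it is low, and hence it is not a switch. The seller plays $a=1$ before it, and therefore also after it. We have $\Delta v>0$, and (6) gives $-O(\Delta v)\le\Delta u\le0$. The buyer's gain is exactly
$$\Psi_{\max}=E(u'',1)\,[\mu-\kappa(u'',1)]\,\Delta v+G(v',1)\,\Delta u.$$

Since $u''=1-O(\ell^*)$ and $\mu\le\kappa(1,v'')$, the coefficient of $\Delta v$ is at most $-c(1-v'')+O(\ell^*)$ for a constant $c>0$. Feasibility of the first switch and (A1) give $G(v',1)\ge-O(\ell^*)$. Therefore
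$$0<\Psi_{\max}\le\big[-c(1-v'')+O(\ell^*)\big]\Delta v.$$
This forces $1-v''=O(\ell^*)$, as required. $\square$

### 2. Lower bound

Follow the public string by $\mathsf{HH}$, and then by alternating blocks $\mathsf{TTT}$ and $\mathsf{HHH}$. End with one $\mathsf H$ after a block $\mathsf{TTT}$, so that $\mu=0$. At the ends of the blocks, $W_n$ alternates between $-1$ and $2$.

Let $W,W'$ be the values held by the upper and lower buyer, at lengths $n+O(1)$. For large $n$, Eq. (6) gives
$$b(u+v)=\frac{\alpha W}n+O(n^{-2}),\qquad 2bv=\frac{\alpha W'}n+O(n^{-2}),\qquad a=-\operatorname{sign}W.$$
The same formulas hold with $W'=0$ before the lower buyer has bought anything. By (5), up to $O(n^{-2})$, the utilities of the seller, the upper buyer and the lower buyer are
$$b|u+v|,\qquad -ba(u-\eta v),\qquad -ba(v-\eta u).$$

First sell each buyer the same sufficiently long, fixed prefix ending in a block $\mathsf{HHH}$. Then sell each further block to the upper buyer and next to the lower one. In units of $\alpha/n$, and up to $O(1/n)$, the price bounds are:

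| Change in $(W,W')$ | $\Psi_{\min}$ | $\Psi_{\max}$ |
|---|---|---|
| $(0,0)\to(2,0)$ | $-2$ | $2$ |
| $(2,0)\to(2,2)$ | $0$ | $1+\eta$ |
| $(2,2)\to(-1,2)$ | $1$ | $1+2\eta$ |
| $(-1,2)\to(-1,-1)$ | $0$ | $3(1+\eta)/2$ |
| $(-1,-1)\to(2,-1)$ | $-1$ | $2+\eta$ |
| $(2,-1)\to(2,2)$ | $0$ | $3(1+\eta)/2$ |

Every trade is feasible, and the last four repeat every six tosses. The revenue is
$$\alpha\Big[\frac{1-\theta}6+\theta(1+\eta)\Big]\ln L+O(1).$$
This proves all the logarithmic lower bounds in Theorem 1.

## Appendix B: Three buyers

Call the buyers P2, P3 and P4, in order of their final rank. Put
$$\mu^*=\kappa(1,1,-1)=\frac{b-\gamma_3}{\alpha-\gamma_2}.$$
We first check that
$$0=\kappa(1,0,-1)<\mu^*<\kappa(1,0,0)=b/\alpha.\tag{B1}$$
The first inequality is monotonicity. The second is equivalent to $\gamma_2/\gamma_3<\alpha/b$. By (3) we have $\gamma_3\ge(N-4)\nu/4$, so for $N\ge5$,
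$$\frac{\gamma_2}{\gamma_3}=\frac{N-3}3\Big(1+\frac\nu{\gamma_3}\Big)\le\frac{N(N-3)}{3(N-4)}<N-1\le\frac\alpha b.$$

### 1. Opening trades

Take $\mu_L=\mu^*$ for the moment, and put $t=\alpha\mu^*\in(0,b)$. Consider the profiles $(a;y_2,y_3,y_4)$
$$(1;0,0,0)\to(-1;1,0,0)\to(1;1,0,-1)\to(-1;1,1,-1).$$
By inequality (B1), the seller's bet is strictly optimal in the first three. She is indifferent in the last. Each step has $\Psi_{\max}>\max(\Psi_{\min},0)$, as we now check.

*First step.* By (5), P2's utility rises from $-t/(N-1)$ to $b+Nt/(N-1)$. The joint utility of buyer and seller rises from less than $b$ to $2b$.

*Second step.* Using (5), $\mu^*\gamma_2\le t/6$ and $N\ge5$, we find
$$\Psi_{\max}=2(1+\eta)b-t-\mu^*\gamma_2-\frac{2t}{N-1}>0,$$
$$\Psi_{\max}-\Psi_{\min}=(1+\eta)b+t-2\mu^*\gamma_2-\frac t{N-1}>0.$$

*Third step.* Let $\phi(x,y)$ be the utility of $x$ against $(y,1,-1)$. No refund is possible, so a pure bettor strictly prefers an opponent to take the other side. Thus $g=\phi(1,-1)-\phi(1,1)$ is positive. By the choice of $\mu^*$, the function $\phi(\cdot,1)$ is constant. Hence
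$$\Psi_{\max}=\phi(1,-1)-\phi(0,1)=g,\qquad \Psi_{\min}=\phi(1,0)-\phi(-1,1)=g/2.$$

In the last profile, P3 strictly prefers the seller to bet Tails, P4 strictly prefers her to bet Heads, and she is indifferent. By continuity, there are $g_0>0$ and a neighbourhood $\mathcal N$ of $(\mu_L,y_3,y_4)=(\mu^*,1,-1)$ with two properties:

- The opening steps remain feasible when they end in $\mathcal N$.
- A trade within $\mathcal N$ has $\Psi_{\max}>g_0>\Psi_{\min}$ if P3 buys and the seller switches to Tails, or if P4 buys and she switches to Heads.

### 2. Repeated switches

When P2 plays $1$ and the other two buyers mix, the seller compares $\mu_L$ with $Y=\kappa(1,y_3,y_4)$, where
$$\kappa(y_3,y_3,y_4)=\mu^{(3)},\qquad \kappa(y_4,y_4,y_4)=\mu^{(4)}.$$
Lemma 3 gives $\partial Y/\partial\mu^{(3)}>0$. The derivative $\partial Y/\partial\mu^{(4)}$ has the sign of
$$\partial_3\kappa(1,y_3,y_4)-\partial_2\kappa(1,y_3,y_4)\,\frac{\partial_3\kappa(y_3,y_3,y_4)}{2\,\partial_2\kappa(y_3,y_3,y_4)}.$$
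This tends to $\frac12\partial_3\kappa(1,1,y_4)>0$ as $y_3\to1$.

Fix an interior point $(y_3,y_4)$ sufficiently close to $(1,-1)$. Take a small square $Q$ centred at the corresponding beliefs $(\mu^{(3)},\mu^{(4)})$. We may assume that on $Q$ both derivatives of $Y$ lie in some $[c_1,c_2]\subset(0,\infty)$, that $(Y,y_3,y_4)$ lies well inside $\mathcal N$, and that $\mu^{(4)}<\kappa(-1,-1)$. Let $I$ be a sufficiently small open interval around the value of $Y$ at the centre.

Fix $\varepsilon>0$. Suppose the string has times $\varepsilon L\le n_1<n_2<n_3\le L$ with
$$\mu_{n_1}\ge0,\qquad \mu_{n_2}\le-1+\tfrac2N,\qquad \mu_{n_3}\ge1-\tfrac2N,\qquad \mu_L\in I.\tag{B2}$$
The opening steps are realised as follows.

1. P2 buys $n_3$ tosses. She plays $1$ from then on.
2. P4 buys up to the first time after $n_1$ at which her belief falls below its central value. She has rank 3 for the moment, and plays $-1$.
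3. P3 buys up to the first time after $n_2$ at which her belief reaches the level where $Y=\mu_L$.

Now P4 and P3 buy in turn. Each buys until her belief first passes the level that reverses the seller's bet, downwards for P4 and upwards for P3. While the beliefs are in the interior of $Q$, condition (B2) places these passages before $n_2$ and $n_3$, respectively. The ranking is therefore preserved.

By (1), each trade leaves $|Y-\mu_L|\le2c_2/(\varepsilon L)$. It therefore moves its buyer's belief by at most $4c_2/(c_1\varepsilon L)$. So $\Omega(L)$ trades occur before the beliefs approach the boundary of $Q$. Each is feasible and has price at least $\theta g_0$.

Finally, toss four consecutive blocks whose lengths are fixed fractions of $L$, each much longer than all earlier blocks together. Choose their mean $\pm1$ outcomes to be, in order, positive, below $-1+2/N$, above $1-2/N$, and in $I$. By the law of large numbers, condition (B2) holds with probability tending to one. This completes the proof of Theorem 1. $\square$

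## Appendix C: The fair coin

Here $N\to\infty$, and all estimates are uniform along the schedule. Set $\omega=\ln N$ and
$$K=\lfloor N/\omega^2\rfloor,\quad \Lambda=\lfloor N/\omega^9\rfloor,\quad \delta=N^{-1/2},\quad \sigma=3\omega/N,\quad \tau=\sigma/K^2.$$
Then $K\sigma\to0$, $\sigma=o(\delta)$, $\Lambda=o(K)$ and $\Lambda\delta\to\infty$.

We rescale beliefs as $m=h\mu$, where $h=\alpha/b=(1+o(1))N$. By (1), one toss moves $m_n$ by less than $\sigma$ after time $N^2/\omega$, and by less than $\tau$ after time $K^2N^2/\omega$.

### 1. Large-market estimates

Call a profile of opponents *regular* if $|e_1|\le10$ and $\sum_l y_l^2\le10$. These profiles form a convex set.

**Lemma C.1.** *On regular profiles, $h\kappa=e_1+O(N^{-2})$ and $h\,\partial_l\kappa=1+O(N^{-2})$. If also $\mu=0$, then*
$$\mathcal U/b=-x\,\big(e_1+O(N^{-2})\big)+\eta e_2+O(N^{-3}).$$
*On all profiles with $e_1=o(N)$, we have $h\,\partial_l\kappa=1+o(1)$.*

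*Proof.* For complex $\zeta$,
$$\Big|\prod_l(1+\zeta y_l)\Big|\le\exp\Big(|\zeta e_1|+\tfrac12|\zeta|^2\sum_l y_l^2\Big).$$
Cauchy's estimate gives $e_j=O(2^{-j})$ on regular profiles, also after deleting a coordinate. For $r\le4$, the sum $\sum_{j\ge r}2^{-j}/\binom{N-1}j$ is $O(N^{-r})$. Hence $E=\alpha+O(N^{-2})$ and $F=be_1+O(N^{-3})$, with the same errors in first derivatives. With (4), this proves the claims for regular profiles.

If $e_1=o(N)$, Hoeffding's inequality gives $X=(\frac12+o(1))N$ outside an event of probability $o(N^{-2})$. Thus $f=2+o(1)$. Writing $X'$ for the count without opponent $l$, we also have
$$\partial_lf=-\tfrac12\,\mathbb E\Big[\frac N{(1+X')(2+X')}-\mathbf 1_{X'=0}\Big]=-\frac{2+o(1)}N.$$
The same holds at $-y$, and the formula for $\kappa$ in Lemma 3 gives the last claim. $\square$

### 2. The buyers

Until the last subsection we give P1 and P2 belief zero. The other buyers have the following roles.

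| Ranks | Role | Rescaled belief |
|---|---|---|
| $3$ | P3, the main payer | $z=-(1+o(1))/K$ |
| $4,\dots,K+3$ | buffer | $-2+O(\sigma)$ |
| $K+4,\dots,2K+3$ | walkers | $-3+o(1)$ |
| at most $2\Lambda$ further ranks | helpers | $\pm(3+o(1))\delta K$ |

The walkers push the seller to Heads, and P3 pushes her back. The buffer damps the walkers' influence so that P3 can match it. Helpers absorb the stretches where the string runs the wrong way.

Put $S_i=\sum_{l\ge i}y_l$, let $S_h$ be the helpers' total, and define
$$Y=h\kappa(1,y_3,\dots,y_N).$$
If $Y<0$, both P2 and the seller play $1$. In all our configurations with $Y>0$, P2 mixes and leaves the seller indifferent. We break that tie by giving P2 an infinitesimal belief: $0^-$ makes the seller bet Heads, and $0^+$ makes her bet Tails. Subsection 7 removes these idealisations.

**Helpers.** Helpers of the same sign hold the same prefix, and all have rank $(2+o(1))K$. By (6), the last part of Lemma C.1 and $\Lambda=o(K)$, each plays $\pm(\frac32+o(1))\delta$.

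A new helper adds at most one entry of size $O(\delta)$ to the equation of each group. She therefore moves the lower group's strategy by $O(\delta/K)$, and then the upper group's by $O(\delta/K)$. The earlier helpers thus change by $o(\delta)$ in total absolute value.

**The other buyers.** Suppose $|S_h|\le1$. Going up the ranks, Lemma C.1 turns (6) into
$$(i-1)y_i+S_{i+1}=m^{(i)}+O(N^{-2}),\qquad 3\le i\le2K+3.\tag{C1}$$
Equivalently,
$$\frac{S_i}{i-2}=\frac{S_{i+1}}{i-1}+\frac{m^{(i)}+O(N^{-2})}{(i-1)(i-2)}.\tag{C2}$$
Summing over the buffer and the walkers, and using $Y=1+S_3+O(N^{-2})$, gives
$$S_4=-2+\frac{1+S_h+o(1)}K,\qquad y_3=1-\frac{2+S_h+o(1)}{2K},\qquad Y=\frac{S_h+o(1)}{2K}.\tag{C3}$$

At each rank, the solution of the linear equation gives a regular profile and lies at distance $\Omega(1/K)$ inside $[-1,1]$. Monotonicity of $\kappa$ therefore justifies (C1). When $S_h=o(1)$, every walker plays $-(3+o(1))/(2K)$.

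### 3. Effect of a trade

**Lemma C.2.** *Let $3\le r\le2K+4$. Suppose a trade changes the strategies of ranks $\ge r$ by a total of $\Delta$, with absolute changes summing to $O(|\Delta|)$. Suppose it leaves the beliefs of ranks $<r$ fixed. Then $Z=\sum_{i\ge3}|\Delta y_i|$ is $O(|\Delta|)$, and*
$$\Delta Y=(1+o(1))\frac\Delta{r-2}.$$

*Proof.* For $3\le i<r$, subtract Eq. (6) before the trade from Eq. (6) after it. The derivative bound in Lemma C.1 gives
$$(i-1)\Delta y_i+\Delta S_{i+1}=O(N^{-2}Z).$$
Telescoping as in (C2) yields
$$\frac{\Delta S_i}{i-2}=\frac\Delta{r-2}+O(N^{-2}Z),\qquad \Delta y_i=-\frac\Delta{r-2}+O(N^{-2}Z).$$
Summing the second estimate gives $Z=O(|\Delta|)+O(Z/N)$, so $Z=O(|\Delta|)$. Finally, $\Delta Y=\Delta S_3+O(N^{-2}Z)$. $\square$

In particular, up to factors $1+o(1)$,
$$\Delta Y=\begin{cases}\Delta z/2&\text{for P3},\\ \Delta m/i^2&\text{for a walker who keeps rank }i,\\ \pm3\delta/(4K)&\text{for a new helper}.\end{cases}\tag{C4}$$

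Equations (C1), (C2) and Lemma C.2 also apply while the buffer and the walkers are entering one at a time at the bottom. Indeed, (C2) then makes $S_4$ a partial sum of negative terms, so $y_3$ stays below its final value up to $O(N^{-2})$. The lower buyers have $|y_i|\le\frac23+o(1)$.

### 4. Feasible trades

**Lemma C.3.** *Suppose that $S_h=o(1)$ and $Y\ge-O(\delta/K)$ before and after a trade, and that the buyer's strategy moves from $y$ to $y'$. Then $\Psi_{\max}>\max(\Psi_{\min},0)$ in each of these cases.*

- **(a)** *The buyer has rank at least 3, $Y$ stays positive, and the seller keeps her bet $a$. Moreover $a(y-y')\ge\delta/(3K)$, and either $y=0$ or $y,y'=o(1)$.*
- **(b)** *A walker or helper switches the seller from $a$ to $-a$, with $ay\ge0$ and $ay'\ge1/K$.*
- **(c)** *P2 or P3 switches the seller from Heads to Tails, with $y,y'=1-o(1)$. In this case $\Psi_{\max}=(2+o(1))b$.*
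- **(d)** *$Y$ is negative and P3 lowers $z$ by at least $\delta/(2K)$.*

*Proof.* We have $S_2=\min(Y,0)+O(N^{-2})$ and $y_2=1-\max(Y,0)+O(N^{-2})$. Lemma C.1 and its proof give
$$\mathcal U_{\rm buyer}/b=-y\,\big(a+S_2-y+O(N^{-2})\big)+\eta e_2+O(N^{-3}),$$
$$\mathcal U_1/b=\big(1+O(N^{-2})\big)\max(-Y,0)+\eta e_2+O(N^{-3}).$$
In each formula, $e_2$ is taken over that player's opponents. By Lemma C.2, the buyers' moves change $\eta e_2$ by $O(|y'-y|/N+N^{-3})$. A switch changes the buyer's term $\eta e_2$ by a further $O((|S_2|+|y|)/N)$.

In case (a), $S_2=O(N^{-2})$. Hence $\Psi_{\max}\ge(1-o(1))b|y'-y|$, while $\Psi_{\min}=o(b|y'-y|)$.

In case (b), $\Psi_{\max}=(1+o(1))b|y+y'|$, while $\Psi_{\min}=o(b|y+y'|)$.

In case (c), the buyer's utility rises from $o(b)$ to $(2+o(1))b$. The seller's utility changes by $o(b)$.

In case (d), only $y_3$ changes. P3's utility has slope $-b\,(2+S_4+O(N^{-2}))$ in her own strategy. This is negative by (C3), so she gains. The seller gains $(1+o(1))b|y'-y|$. $\square$

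### 5. The random string

**Lemma C.4.** *Let $T=T(N)\ge N$ and $X_n=\sqrt T\,\mu_n$. Each of the following holds with probability tending to one.*

1. *On $[T/\omega,T]$, the path $X_n$ goes above $4$ and below $-4$. Also $X_{\lfloor\omega T\rfloor}=o(1)$.*
2. *Start from a given stopping time $n^*\in[T/\omega,\omega T]$ with $|X_{n^*}|\le4$. Over the next $T/\omega^4$ tosses, $X_n$ varies by $o(1)$. Every stretch of $2\delta^2\omega^4T$ tosses in this window contains a rise of $3\delta$ and a fall of $3\delta$.*

*Proof.* The finite-dimensional laws of $X_{\lfloor tT\rfloor}$ converge to those of $B(t)/t$, where $B$ is Brownian motion. Almost surely this is unbounded in both directions as $t\downarrow0$. Also $X_{\lfloor\omega T\rfloor}$ has mean zero and variance $O(1/\omega)$. This proves part 1.

For part 2, use the strong Markov property and the identity
$$X_{n'}-X_n=\frac{\sqrt T\,(W_{n'}-W_n)-(n'-n)X_n}{n'+2}.$$
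By Kolmogorov's inequality, with probability at least $1-1/\omega$ we have $|W_n-W_{n^*}|\le\sqrt{T/\omega^3}$ throughout the window. Then $X_n$ varies by $O(\omega^{-1/2})$.

Cut the window into at most $N$ blocks of length $\lceil\delta^2\omega^2T\rceil$. In each block, independently, $W$ rises by at least $4\delta\omega\sqrt T$ with probability bounded away from zero. Such a block raises $X$ by at least $(4-o(1))\delta-O(\delta^2\omega^3)\ge3\delta$. The probability that some $\lceil\omega^2\rceil$ consecutive blocks all fail is at most $Ne^{-c\omega^2}\to0$. Falls are treated in the same way. $\square$

We apply the lemma on three time scales.

- **$T=(N/(\delta K))^2$.** Part 1 and (1) give two prefixes with $m=\pm(3+o(1))\delta K$, both shorter than $N^2/\omega$. These serve the helpers.
- **$T=N^2$.** Wait from time $T/\omega$ until $m_n<-3$. Let $n_w$ and $n_b$ be the first later times with $m_n\ge-3$ and $m_n\ge-2$, respectively. Both are at most $\omega T$. Apply part 2 at $n_w$. The resulting *walkers' window* ends before $n_b$.
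- **$T=K^2N^2$.** Let $z^*$ be the belief of P3 that gives $Y=0$ with the buffer at $n_b$, the walkers at $n_w$, and no helpers. By (C2), $z^*=-(1+o(1))/K$. Wait from time $T/\omega$ until $m_n<-2/K$. Let $n_p\le\omega T$ be the first later time with $m_n>z^*$. Apply part 2 at $n_p$ to obtain *P3's window*.

### 6. The schedule

**Opening.** P2 first acquires belief $0^-$. Then P3 buys $n_p$ tosses, each buffer member buys $n_b$, and each walker buys $n_w$. By Lemma C.2, $Y$ decreases at every entry. It ends in $(0,\tau]$, so all these entries are of type (a). Next P2 moves to $0^+$, a trade of type (c). From now on the seller bets Tails exactly when $Y>0$.

**Restoration.** We use this step whenever $-(\frac14+o(1))\delta/K\le Y<0$. Let $z_1$ be the belief of P3 that gives $Y=0$. Let $z_0$ be the belief that would give $Y=0$ after one more positive helper had entered. By (C4),
$$z<z_1,\qquad z_1-z_0=\big(\tfrac32+o(1)\big)\delta/K,\qquad z-z_0\ge(1-o(1))\,\delta/K.$$
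P3 buys up to the first toss at which her belief leaves $[z_0+\tau,z_1]$.

- If it leaves upwards, the trade is of type (c).
- If it leaves downwards, the trade is of type (d). A positive helper then enters, by a trade of type (b).

One toss moves $z$ by less than $\tau$, so both cases end with $0<Y\le\tau$.

**Main loop.** Suppose all walkers hold $n$ tosses and $0<Y\le\tau$. Let $n'$ be the first later time with $m_{n'}\le m_n-5\sigma$ (a *descent*) or $m_{n'}\ge m_n+\delta$ (an *ascent*). The walkers buy up to $n'$ one at a time, best-ranked first, so that their ranks do not change.

- **Descent.** By (C4), each purchase lowers $Y$ by more than $\tau$ and by at most $7\tau$. It switches the seller to Heads and is of type (b). We perform a restoration after each of the $K$ purchases.
- **Ascent.** The purchases are of type (a), and together raise $Y$ to $(\frac12+o(1))\delta/K$. A negative helper then enters and lowers $Y$ to $-(\frac14+o(1))\delta/K$. This trade is of type (b). We then perform a restoration.

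We stop when $\Lambda$ helpers of one sign have entered. The schedule uses at most $2+2K+2\Lambda<N$ buyers.

**The estimates remain valid.** Throughout the loop, $Y=O(\delta/K)$. Each trade changes $S_h$ by $o(1)$. So, by induction, (C3) continues to apply and gives $S_h=o(1)$ while the buyers stay in their windows.

Between successive negative helpers, the walkers make descents and then one ascent. Their stretch of the path $m_n$ contains no rise of $2\delta$. Between successive positive helpers, P3 makes upward exits and then one downward exit. Her stretch contains no fall of $2\delta/K$. The same holds for the first and last stretches, and for any unfinished search.

By Lemma C.4, each such stretch has length at most $2\delta^2\omega^4T$ for the relevant $T$. There are at most $\Lambda+1$ stretches of each kind, so their total length is $O(T/\omega^5)$. The buyers therefore never leave their windows, which have length $T/\omega^4$.

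**Counting.** Each helper plays $\pm(\frac32+o(1))\delta$, while $S_h=o(1)$ and $\Lambda\delta\to\infty$. So when we stop, at least $\Lambda/2$ helpers are negative, and there have been at least $\Lambda/2$ ascents.

The walkers' belief has changed by only $o(1)$ overall, and a descent lowers it by at most $6\sigma$. There have therefore been at least $\Lambda\delta/(13\sigma)$ complete descents. Each contains $K$ restorations, and at most $\Lambda$ restorations use a helper. The number of P3's trades of type (c) is thus at least
$$\frac{K\Lambda\delta}{13\sigma}-\Lambda=(1+o(1))\frac{N^{5/2}}{39\,\omega^{12}}.$$
Each has price at least $(2+o(1))\theta/N$. For large $N$, her payments exceed $2N^{3/2}/\omega^{13}$.

### 7. Removing the idealisations

Fix $N$ and a realisation for which the schedule exists. Almost surely $W_n$ visits $-1$ and $+1$ at arbitrarily late times. Replace $0^-$ by a prefix with $W_n=-1$, and $0^+$ by a later prefix with $W_n=1$. Choose both longer than all other buyers' prefixes.

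At $\mu_L=0$, P2's first purchase gives her a strategy $y_2<0$, and the seller bets Heads. By (5), both utilities rise from $0$ to $b|y_2|$, so this trade is feasible.

Whenever P2 mixes, the seller's indifference belief equals P2's belief. The seller therefore makes the bets prescribed above. The schedule is finite, $Y$ never vanishes along it, and all feasibility inequalities are strict. By continuity they persist if P2's prefixes are long enough.

With these prefixes fixed, the inequalities also persist for all sufficiently small $|\mu_L|$. The seller's bet before the first trade is immaterial, because all utilities there are $O(|\mu_L|)$. Since $\mu_L\to0$ almost surely, the schedule is feasible for all large $L$, and P3 pays at least $N^{3/2}/\omega^{13}$. This proves Theorem 2. $\square$

## References

[1] P. Casaburi, G. Piccioli and P. Vivo, *A Game-Theoretic Principle for Pricing Data as a Commodity*, arXiv:2510.07101.

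[2] L. Gamberi, A. Annibale and P. Vivo, *Price of information in games of chance: a statistical physics approach*, arXiv:2310.17251.

[3] J. Hörner and A. Skrzypacz, *Selling Information*, Journal of Political Economy **124**, 1515 (2016).

[4] I. Milchtaich, *Freemium Model for Information Provision*, arXiv:2609.01468.

[5] I. Segal, *Contracting with Externalities*, Quarterly Journal of Economics **114**, 337 (1999).

[6] A. Gomes and P. Jehiel, *Dynamic Processes of Social and Economic Interactions: On the Persistence of Inefficiencies*, Journal of Political Economy **113**, 626 (2005).
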